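\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On Testing Normality of Autoregression with Arbitrarily Placed Outliers: Breakdown Point One and the $\ln\ln n$ Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown mean and unknown coefficients, not all zero, is observed with additive outliers. The outliers are independent of the sequence and affect at most $\delta n$ of the $n$ observations. Their sizes and positions are otherwise arbitrary, so they may form patches designed to imitate non-normal innovations. We construct a minimum distance test for normality of the innovations which keeps its level under all such outliers. The test is uniformly consistent for every $\delta<1$. For all $\delta$ below a positive constant, the smallest Kolmogorov distance from the normal family that can be detected is of order
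$$
n^{-1/2}+\frac{\delta}{\ln\ln(e^e+n\delta^2)},
$$
and our test attains it. For local mixture alternatives generated by rare shocks we also find the sharp constant, for every $\delta<1$, provided that $n\delta^2\to\infty$.

{\bf Key words:} autoregression, patchy outliers, normality, empirical distribution, minimum distance test, breakdown point, minimax rate, local alternatives.

{\bf 2020 Mathematics Subject Classification:} Primary 62G10; secondary 62M10, 62G35, 62C20.

\section{Introduction}

The object of this paper is the stationary AR($p$) sequence
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\quad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are i.i.d., with zero mean, finite positive variance and unknown distribution function (d.f.) $G$. The intercept $\nu$ and the vector $\bm\beta=(\beta_1,\dots,\beta_p)^T$ are unknown too. All roots of $z^p=\beta_1z^{p-1}+\dots+\beta_p$ lie in the open unit disc. Thus $v_t=\mu+\sum_{j\ge0}\psi_j\e_{t-j}$, where $\psi_0=1$ and $\psi_j\to0$ geometrically.

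The observations are
\begin{equation}\label{obs}
y_t=v_t+\eta_t,\quad t=1,\dots,n,\qquad \#\{t:\eta_t\ne0\}\le\delta n.
\end{equation}
The vector of outliers $\bm\eta$ is nonrandom and otherwise arbitrary. By conditioning, this covers random outliers with any joint law, independent of $\{v_t\}$. Examples are the isolated and the patchy additive outliers of \cite{MY}.

Write $\Phi_\theta(x)=\Phi(x/\theta)$, where $\Phi$ is the standard normal d.f. The hypothesis to be tested is
$$
\bm H_\Phi\colon\ G=\Phi_\theta\ \text{ for some }\theta .
$$
Its usual local alternatives are the mixtures
\begin{equation}\label{mix}
G=(1-\rho_n)\Phi_\theta+\rho_nH,\qquad \rho_n\to0,
\end{equation}
where $H$ is a d.f.

Pearson type tests for innovations in the presence of outliers were developed by Boldin and Petriev \cite{BP} and Boldin \cite{B20} for $\nu=0$. Unknown $\nu$ was handled by symmetrization in \cite{Ba,Bb,B23}. In these works the outliers are i.i.d.\ and occur with probability $\gamma n^{-1/2}$, and $\rho_n=\rho n^{-1/2}$. By \cite{Bb}, the statistic has a noncentral chi-square limit. Its shift is the sum of a term proportional to $\rho$ and a term proportional to $\gamma$. So the test is qualitatively robust as $\gamma\to0$, but it responds to outliers as it does to a deviation from normality of the same order.

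This leaves open whether outliers and non-normality can be told apart at all, and with what accuracy. For $\bm\beta=\bm0$ they cannot: a shock added to $\e_t$ is the same thing as an outlier. For $\bm\beta\ne\bm0$, a shock $\xi$ (an innovation outlier in the sense of \cite{Fox}) adds the infinite patch $\xi\psi_0,\xi\psi_1,\dots$ to the data. Only finite patches are available in \eqref{obs}, and the question is how well they can imitate it.

We prove three results. First, normality can be tested consistently however close $\delta$ is to one (Theorem \ref{T1}). Second, for small fixed $\delta$ the smallest detectable deviation is of order $\delta/\ln\ln n$ (Theorem \ref{T2}, which also covers $\delta\to0$ at any speed). Third, for alternatives \eqref{mix} generated by shocks we find the exact critical value of $\rho_n$ (Theorem \ref{T3}).

The closest results outside time series concern independent observations with shifted means. Cai and Jin \cite{CJ} estimate the null parameters and the null proportion from the characteristic function at frequencies of order $\sqrt{\ln n}$. Kotekal and Gao \cite{KG} show that under arbitrary shifts the minimax rate for a Gaussian mean is $\delta/\sqrt{\ln(en\delta^2)}$ when $n^{-1/2}<\delta\le1/4$. Other base laws are treated in \cite{DIKL}. In all this work the shape of the clean law is known, while for us it is the object of the test. Gassiat, Le Corff and Leh\'ericy \cite{GLL} use dependence to recover an unknown signal law, but their noise has independent components, which excludes patches.

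We borrow several ideas. Fourier inversion at high frequency, and the hiding of a small shift behind sparse noise, come from \cite{CJ,KG}. Moment matching is used as in \cite{LNS}, and the robustness of minimum distance procedures is the theme of \cite{DL}. The proof of Theorem \ref{T1} ends with an argument of Darmois--Skitovich type, cf.\ \cite{KS}. Lemma \ref{Ldec} is modelled on syndrome decoding of linear codes.

Section 2 contains the test and the theorems. Section 3 contains the proofs.

\section{Main results}

\subsection{A minimum distance test for $\bm H_\Phi$}

Two conditions are in force throughout.

{\bf Condition (i).} The vector $\bm\beta$ lies in a known compact subset $\mathcal B$ of the stationarity region, and $\bm0\notin\mathcal B$.

{\bf Condition (ii).} Under $\bm H_\Phi$, $\theta$ lies in a known compact interval $\Theta\subset(0,\infty)$. In all cases $\E\e_1^2\le V_0$, where $V_0>\max_{\Theta}\theta^2$.

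We fix a level $\alpha\in(0,1/2)$. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $p,\mathcal B,\Theta,V_0,\alpha$. A d.f.\ and its law are denoted by the same letter.

Let $n\ge3$, $\ell_n=\lfloor\ln n\rfloor$ and $I_n=\{\ell_n,\dots,n\}$. For $\ell\le\ell_n$ let $\hat P_\ell$ be the empirical distribution of the vectors
$$
(y_t,y_{t-1},\dots,y_{t-\ell+1}),\quad t\in I_n.
$$
Let $P_\ell^\vartheta$ be its expectation under the parameter $\vartheta=(\bm\beta,\nu,G,\bm\eta)$. The cells we use form the class $\mathcal C_\ell$ of all intersections of at most $4\ell$ open or closed half-spaces of $\R^\ell$. For a signed measure $m$ on $\R^\ell$ put $|m|_\ell=\sup_{A\in\mathcal C_\ell}|m(A)|$. The test statistic is
$$
T_n=n^{1/2}\inf_{\vartheta}\ \max_{\ell\le\ell_n}\ 2^{-\ell}|\hat P_\ell-P_\ell^\vartheta|_\ell .
$$
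The infimum is over all $\vartheta$ satisfying $\bm H_\Phi$, \eqref{obs} and Conditions (i)--(ii). The suprema and the infimum may be taken over countable subfamilies, so $T_n$ is measurable. We reject $\bm H_\Phi$ when
\begin{equation}\label{test}
T_n>C_0/\alpha,
\end{equation}
where the constant $C_0$ is defined after Lemma \ref{Lemp}.

\subsection{Consistency and the minimax rate}

A shift of $G$ cannot be told from a change of $\nu$. We therefore measure non-normality by
$$
d(G)=\inf_{a\in\R,\ \theta>0}\ \sup_x|G(x)-\Phi_\theta(x-a)|.
$$
A test has \emph{level} $\alpha$ if under $\bm H_\Phi$ it rejects with probability at most $\alpha$ for all admissible $\bm\beta,\nu,\theta,\bm\eta$.

\begin{Th}\label{T1}
The test \eqref{test} has level $\alpha$ for all $n\ge3$ and all $\delta$. For any fixed $\delta<1$ and $r>0$ its power tends to $1$ as $n\to\infty$, uniformly in $\bm\beta,\nu,\bm\eta$ and in $G$ with $d(G)\ge r$.
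\end{Th}

In this sense the breakdown point for testing normality is one, although for $\delta>1/2$ even the mean $\mu$ is not identifiable. If we run the test with $\delta=\delta_n\uparrow1$ slowly enough, we get a consistent test which needs no bound on the true fraction of outliers.

Let $r_n(\delta)$ be the infimum of those $r$ for which some test of level $\alpha$ has power at least $1-\alpha$ for all $\bm\beta,\nu,\bm\eta$ and all $G$ with $d(G)\ge r$. Put
$$
r_n^*(\delta)=n^{-1/2}+\frac{\delta}{\ln\ln(e^e+n\delta^2)} .
$$

\begin{Th}\label{T2}
There are positive constants $\delta_*,n_0,c,C$ such that
$$
c\,r_n^*(\delta)\le r_n(\delta)\le C\,r_n^*(\delta)\qquad\text{for all }n\ge n_0,\ 0\le\delta\le\delta_* .
$$
The upper bound is attained by the test \eqref{test}. The lower bound remains true if $\bm\beta,\nu,\theta$ are known.
\end{Th}

Neither theorem requires $G$ to be smooth or symmetric.

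\subsection{Power under local alternatives}

The sharp constant depends on $\bm\beta$ through one number.

\begin{Lemma}\label{Lkappa}
For $\bm\beta\ne\bm0$ the limit
$$
\kappa=\lim_{R\to\infty}\frac{\#\{j:|\psi_j|>1/R\}}{\ln R}
$$
exists, and $0<\kappa<\infty$. If no ratio of two distinct nonzero characteristic roots is a root of unity, then $\kappa=1/\ln(1/r)$, where $r$ is the largest modulus of a root.
\end{Lemma}

In \eqref{mix} take $H=\Phi_\theta*\Lambda$, where the law $\Lambda$ of the shocks has zero mean, finite variance and no atom at zero. Tukey's contaminated normal law, $H=\Phi_\tau$ with $\tau>\theta$, is of this form.

\begin{Th}\label{T3}
Fix $\bm\beta\in\mathcal B$, $\theta\in\Theta$, $\nu$ and $\Lambda$. Let $\delta=\delta_n$ satisfy $\sup_n\delta_n<1$ and $n\delta^2\to\infty$. Put
$$
\rho_n^*=\frac{2\ln\frac1{1-\delta}}{\kappa\,\ln\ln(n\delta^2)} ,
$$
and let \eqref{mix} hold with $\rho_n/\rho_n^*\to b\in(0,\infty)$.

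(a) If $b>1$, the power of the test \eqref{test} tends to $1$ uniformly in $\bm\eta$.

(b) If $b<1$, then for any tests of level $\alpha$ there are outliers satisfying \eqref{obs} under which the power is at most $\alpha+o(1)$.
\end{Th}

The critical value does not depend on $\Lambda$ or $\theta$. As an example, take $p=1$ and the scaling of \cite{Bb}, that is, $\delta=\gamma n^{-1/2}$ and $\rho_n=\rho n^{-1/2}$. As $\gamma\to\infty$ with $\delta\to0$, the critical value of $\rho$ is equivalent to
$$
\frac{2\gamma\ln(1/|\beta_1|)}{\ln\ln\gamma}.
$$
So the confusion of $\rho$ with $\gamma$ can be overcome, but against arbitrary outliers only by a doubly logarithmic factor.

For fixed $\delta\in(\delta_*,1)$ our results give $c/\ln\ln n\le r_n(\delta)=o(1)$. We do not determine the exact order over all $G$ in that range. We also make no claim that $T_n$ can be computed efficiently.

\section{Proofs}

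We write $\Delta_x$ for the unit mass at $x$. For a signed measure $m$, $\|m\|$ is its total variation norm, $\wt m$ is its Fourier transform, and $m(f)=\int f\,dm$. Since $\mathcal C_\ell$ is translation invariant, $|m*m'|_\ell\le|m|_\ell\|m'\|$. The autoregressive filter with the true coefficients is
$$
(\fa x)_t=x_t-\beta_1x_{t-1}-\dots-\beta_px_{t-p}.
$$

\subsection{Empirical distributions and the level}

Let $P_\ell=P_\ell^\vartheta$ for the true $\vartheta$. Let $\hat R_\ell$ and $R_\ell$ be the images of $\hat P_{\ell+p}$ and $P_{\ell+p}$ under the linear map which produces the residuals $((\fa y)_t,\dots,(\fa y)_{t-\ell+1})$.

\begin{Lemma}\label{Lemp}
(a) Under $\bm H_\Phi$, $\E|\hat P_\ell-P_\ell|_\ell\le C\ell^3n^{-1/2}$.

(b) For any $G$, $\E|\hat R_\ell-R_\ell|_\ell\le C\ell^3n^{-1/2}$.

(c) For any $G$ and $s\in\R^\ell$, $\E\big|\int e^{is\cdot x}\,d(\hat P_\ell-P_\ell)\big|\le Cn^{-1/2}\sum_j|s_j|$.
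\end{Lemma}

\begin{proof}
The class $\mathcal C_\ell$ has VC dimension at most $C\ell^3$, see \cite{BEHW}. Let $x_1,\dots,x_m$ be any points, and let $g_t$ be independent random signs or standard normal variables. The entropy bound for VC classes \cite[Sections 2.2, 2.6]{VW} gives
\begin{equation}\label{vc}
\E\sup_{A\in\mathcal C_\ell}\Big|\sum_{t\le m}g_tI(x_t\in A)\Big|\le C(\ell^3m)^{1/2}.
\end{equation}
The residual vectors with $t$ in one class modulo $\ell$ are independent. Symmetrization and \eqref{vc}, applied to each class, give (b).

Under $\bm H_\Phi$ the spectral density of $v_t$ lies between two positive constants. So $v_t=\mu+\sigma Z_t+U_t$, where $\sigma>0$ is a constant, $Z_t$ is standard Gaussian white noise, and $U$ is an independent centered Gaussian vector with covariance matrix of norm at most $C$. Given $U$, the argument for (b) bounds the deviation of $\hat P_\ell$ from its conditional mean.

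It remains to bound the fluctuation of $F_A(U)=\sum_tf_A(X_t)$. Here $X_t=(\mu+U_{t-i}+\eta_{t-i})_{0\le i<\ell}$, $f_A(x)=\mathsf P(x+\sigma Z\in A)$, and $Z$ is standard normal in $\R^\ell$. If $U'$ is an independent copy of $U$, the Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} states that
$$
\E\sup_A|F_A(U)-\E F_A(U)|\le\frac\pi2\,\E\sup_A|\nabla F_A(U)\cdot U'|.
$$
Since $\partial_if_A(x)=\sigma^{-1}\E Z_iI(x+\sigma Z\in A)$, the right side is at most
$$
C\sum_{i<\ell}\E\Big[|Z_i|\sup_A\Big|\sum_tU'_{t-i}I(X_t+\sigma Z\in A)\Big|\Big].
$$
By Jensen's inequality, $U'$ may be replaced by a constant multiple of white noise. Now \eqref{vc} gives (a).

Finally, replace one innovation $\e_k$ by an independent copy $\e_k'$. The sum over $t$ of the exponentials in (c) changes by at most $C|\e_k-\e_k'|\sum_j|s_j|$, with an extra geometrically small factor if $k\le0$. The Efron--Stein inequality gives (c).
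\end{proof}

Put $C_0=\sum_{\ell\ge1}2^{-\ell}C\ell^3$ with $C$ from (a). Under $\bm H_\Phi$ we have $\E T_n\le C_0$, so the test has level $\alpha$.

If the test accepts, there is a parameter satisfying $\bm H_\Phi$ such that
\begin{equation}\label{fit}
|\hat P_\ell-P_\ell^\circ|_\ell\le C2^\ell n^{-1/2},\qquad\ell\le\ell_n.
\end{equation}
We call it the \emph{fit}, and mark everything that refers to it by $\circ$.

\subsection{Proof of Theorem \ref{T1}}

Suppose that consistency fails. Then along a subsequence there are parameters with $d(G_n)\ge r$ under which the test accepts with probability bounded away from zero. The test is shift invariant, so we take $\mu=0$.

\emph{Step 1: passage to the limit.} Let $g$ be a smooth compactly supported function of one or two coordinates. It is an integral of indicators of half-spaces or quadrants, so \eqref{fit} applies to all its translates. It is also a Fourier integral, so Lemma \ref{Lemp}(c) applies to all its translates at once. By a diagonal argument we can choose nonrandom fits such that, for all $\ell$ and all such $g$,
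\begin{equation}\label{transl}
\sup_a|(P_\ell-P_\ell^\circ)(g(\cdot-a))|\to0 .
\end{equation}

Pass to a subsequence along which $\bm\beta,\bm\beta^\circ,\theta^\circ$ converge and $G_n$ converges weakly to some $G$. This $G$ has zero mean and finite, possibly zero, variance. Let $V$ and $V_j$ be the laws of $v_0$ and $(v_0,v_j)$ for the limiting parameters. Let $V^\circ$ and $V_j^\circ$ be their centered Gaussian counterparts for the fit. We may also assume that the empirical laws of $\eta_t$ and $(\eta_{t-j},\eta_t)$, $t\in I_n$, converge vaguely to subprobability measures $M$ and $M_j$. Define $M^\circ$ and $M_j^\circ$ in the same way from $\mu^\circ+\eta_t^\circ$. By \eqref{transl},
\begin{equation}\label{limid}
V*M=V^\circ*M^\circ,\qquad V_j*M_j=V_j^\circ*M_j^\circ .
\end{equation}
The second marginals of $M_j$ and $M_j^\circ$ are dominated by $M$ and $M^\circ$, and $M(\{0\})\ge1-\delta$.

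We claim that $M^\circ$ has an atom. Centering at $\mu^\circ$ instead of $0$ in \eqref{transl} gives, along a further subsequence, $V*M'=V^\circ*M''$ with $M''(\{0\})\ge1-\delta$. Together with \eqref{limid} this gives $V^\circ*M^\circ*M'=V^\circ*M*M''$. Hence $M^\circ*M'=M*M''$. The right side has an atom, which proves the claim. Moving a constant from $M^\circ,M_j^\circ$ into the means of $V^\circ,V_j^\circ$, we may assume $M^\circ(\{0\})>0$.

\emph{Step 2: choice of lags.} As $\bm\beta\ne\bm0$, we have $\psi_j=b_j(f(j)+o(1))$. Here $b_j=j^mr_0^j$ with $0<r_0<1$, and $f(j)=\sum_kc_k\omega_k^j$ is a finite sum with distinct $\omega_k$, $|\omega_k|=1$, $c_k\ne0$. If $j\to\infty$ in such a way that all $\omega_k^j\to1$, then
$$
\psi_{i+j}/b_j\to\tau_i:=r_0^if(i),\qquad|\psi_{i+j}|/b_j\le C(1+i)^mr_0^i .
$$
The mean value of $|f(i)|^2$ is positive, so $\psi_i\tau_i\ne0$ for some $i$.

Such a sequence of lags can be chosen with $M_j(\{(0,0)\})\ge(1-\delta)^2/2$. Indeed, by compactness there are $j_1<\dots<j_q$, $q\ge4/(1-\delta)$, whose differences are arbitrarily large and whose vectors $(\omega_k^{j_a})_k$ are arbitrarily close. For $t$ uniform on $I_n$, each event $\{\eta_{t-j_a}=0\}$ has probability at least $1-\delta-o(1)$. By the Cauchy--Schwarz inequality, two of them intersect with probability at least $\frac34(1-\delta)^2-o(1)$. One pair does so for infinitely many $n$, and we take its difference as $j$. From now on $j\to\infty$ along such lags.

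\emph{Step 3: removal of the outliers.} Put $B_j(u,w)=\prod_{i\ge0}\wt G(u\psi_i+w\psi_{i+j})$. Then
$$
\wt V_j(u,w)B_j(0,w)=\wt V(w)B_j(u,w),\qquad
\wt V_j^\circ(u,w)=\wt V^\circ(u)\wt V^\circ(w)e^{-\gamma_juw},
$$
where $\gamma_j$ is the autocovariance of the fit. Take Fourier transforms in \eqref{limid}, multiply the second identity by $B_j(0,w)\wt M(w)$, use the first, and cancel $\wt V^\circ(w)$. This gives
\begin{equation}\label{cross}
B_j(u,w)\wt N_j(u,w)=\wt V^\circ(u)e^{-\gamma_juw}B_j(0,w)\wt N_j^\circ(u,w),
\end{equation}
where $N_j=M_j*(\Delta_0\otimes M^\circ)$ and $N_j^\circ=M_j^\circ*(\Delta_0\otimes M)$. The second marginals of $N_j$ and $N_j^\circ$ are dominated by the single finite measure $M*M^\circ$.

Substitute $w=x/b_j$. For $\chi\in L^1(\R)$ we have, uniformly in $u$,
$$
\Big|\int\chi(x)\wt N_j(u,x/b_j)\,dx-\wt\chi(0)\int_{z_2=0}e^{iuz_1}dN_j\Big|
\le\int_{z\ne0}|\wt\chi(z/b_j)|\,d(M*M^\circ)\to0 .
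$$
Along a subsequence, $N_j(\cdot\times\{0\})$ converges vaguely to a measure with an atom at zero. Let $n(u)$ be its Fourier transform, so that $n(0)>0$. Then $\wt N_j(u,x/b_j)\to n(u)$ weakly-$*$ in $L^\infty(\R^2)$. Likewise $\wt N_j^\circ(u,x/b_j)\to n^\circ(u)$ with $n^\circ$ continuous. Moreover, locally uniformly,
$$
B_j(u,x/b_j)\to B(u,x)=\prod_{i\ge0}\wt G(u\psi_i+x\tau_i).
$$

We may assume $\gamma_j/b_j\to k\in[-\infty,\infty]$. If $k$ were infinite, \eqref{cross} would give $B(u,x)n(u)=0$ on an open quadrant, which is false near the origin. So $k$ is finite, and
$$
B(u,x)n(u)=\wt V^\circ(u)n^\circ(u)e^{-kux}B(0,x).
$$
Comparing with $x=0$, we get near the origin
\begin{equation}\label{qind}
B(u,x)=B(u,0)B(0,x)e^{-kux}.
\end{equation}

\emph{Step 4: normality.} Let $X$ be the difference of two independent variables with law $G$. Put $\phi=|\wt G|^2$, and $h=\ln\phi$ near zero. Suppose that $\E X^{2q}<\infty$, as is true for $q=1$. Take the logarithm of the squared modulus in \eqref{qind} and differentiate $2q$ times in $x$ at $x=0$:
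\begin{equation}\label{cum}
\sum_i\tau_i^{2q}\,[h^{(2q)}(u\psi_i)-h^{(2q)}(0)]=0 .
\end{equation}
The function $h^{(2q)}-\phi^{(2q)}/\phi$ is a linear combination of products of ratios $\phi^{(l)}/\phi$ with $l<2q$. The factors with even $l$ are constant up to $O(s^2)$. Those with odd $l$ are $O(s)$ and occur in pairs. Hence
$$
h^{(2q)}(s)-h^{(2q)}(0)=(-1)^{q+1}\E X^{2q}(1-\cos sX)+O(s^2).
$$
By \eqref{cum}, $\sum_i\tau_i^{2q}\E X^{2q}(1-\cos u\psi_iX)=O(u^2)$. Since some $\psi_i\tau_i\ne0$, Fatou's lemma gives $\E X^{2q+2}<\infty$. Differentiating \eqref{cum} twice at $u=0$ now gives $h^{(2q+2)}(0)=0$.

By induction, all cumulants of $X$ of order above two vanish. By Cram\'er's theorem, $G$ is normal or degenerate. It is not degenerate, for then $V*M$ would have an atom, contrary to \eqref{limid}. Hence $G_n$ converges uniformly to a normal d.f., which contradicts $d(G_n)\ge r$. \qed

\subsection{The upper bound in Theorem \ref{T2}}

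By Lemma \ref{Lemp}(b), with probability at least $1-\alpha$ we have $|\hat R_\ell-R_\ell|_\ell\le C2^\ell n^{-1/2}$ for all $\ell\le\ell_n-p$. Suppose that this holds and that the test accepts. It suffices to deduce $d(G)\le Cr_n^*(\delta)$. The rest of the argument is deterministic.

Apply the true filter $\fa$ to the fit as well. The sequence $\fa v^\circ$ is stationary and Gaussian, with variance $s^2\in[c,C]$. Let $\Sigma_\ell=(\sigma_{i-j})$ be its covariance matrices. After a translation of $G$, which leaves $d(G)$ unchanged, \eqref{fit} gives
\begin{equation}\label{basic}
|G^{\otimes\ell}*M_\ell-N(0,\Sigma_\ell)*M_\ell^\circ|_\ell\le C2^\ell n^{-1/2},\qquad\ell\le\ell_n-p.
\end{equation}
In this subsection $M_\ell$ is the law of $z=(z_0,\dots,z_{\ell-1})$, where $z_j=(\fa\eta)_{t-j}$ and $t$ is uniform on $I_n$. The law $M_\ell^\circ$ is defined in the same way from $\fa\eta^\circ$.

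Put $S(z)=\sum_{j<\ell}\psi_jz_j$. Since $\psi$ inverts $\fa$, the sum $S(z)$ equals $\eta_t$ plus a linear combination of $\eta_{t-\ell},\dots,\eta_{t-\ell-p+1}$. Thus, \emph{with a constant independent of $\ell$},
\begin{equation}\label{synd}
M_\ell(S\ne0)+M_\ell^\circ(S\ne0)\le C\delta .
\end{equation}
Also, at most $(p+1)\delta n$ of the numbers $(\fa\eta)_t$ are nonzero. So there is a measure $m_0$ on $\R\setminus\{0\}$ with
\begin{equation}\label{dom}
\|m_0\|\le C\delta,\qquad M_\ell(z_j\in A)\le m_0(A)\quad\text{for all }j\text{ and }A\subset\R\setminus\{0\}.
\end{equation}
The same holds for $M_\ell^\circ$.

For small $\delta_*$ we have $\|M_1-\Delta_0\|\le1/2$, so $M_1$ has a convolution inverse of norm at most $2$. Put
$$
Q=M_1^\circ*M_1^{-1}=\Delta_0+\lambda,\qquad\lambda(\R)=0,\quad\|\lambda\|\le C\delta\le1 .
$$
By \eqref{basic} with $\ell=1$,
\begin{equation}\label{GQ}
|G-\Phi_s*Q|_1\le Cn^{-1/2},\qquad d(G)\le Cn^{-1/2}+\sup_x|\lambda(\Phi_s(x-\cdot))| .
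\end{equation}
This settles the case of bounded $n\delta^2$. From now on $K=(\ln n\delta^2)^{1/8}$ exceeds a large constant. Note that $n^{-1/2}=\delta e^{-K^8/2}$.

We first remove the Gaussian factor from \eqref{basic}. Call a function $F$ on $\R^\ell$ \emph{$W$-regular} if it has two properties. It is $W$-Lipschitz in each coordinate, and it is an integral of indicators of sets from $\mathcal C_\ell$ against a signed measure of norm at most $W$.

\begin{Lemma}\label{Ldeconv}
If $\ell\le\ln K$ and $F$ is $W$-regular, then
$$
|(Q^{\otimes\ell}*M_\ell-M_\ell^\circ)(F)|\le C^\ell W\delta/K .
$$
\end{Lemma}

\begin{proof}
Sections of a convex set by lines are intervals. So \eqref{GQ} lets us replace $G$ by $\Phi_s*Q$ in \eqref{basic}, one coordinate at a time:
\begin{equation}\label{basic2}
|\Phi_s^{\otimes\ell}*Q^{\otimes\ell}*M_\ell-N(0,\Sigma_\ell)*M_\ell^\circ|_\ell\le C^\ell\delta e^{-K^8/2}.
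\end{equation}

We show that $\Sigma_\ell$ is nearly diagonal. Fix $i\ne j$. Let $w$ be a fixed smooth probability density on $[1,2]\times[1,2]$ if $\sigma_{i-j}\ge0$, and on $[1,2]\times[-2,-1]$ otherwise. The function
$$
g(z)=\int\exp\{\mathrm iK^3(u_1z_i+u_2z_j)+s^2K^6|u|^2/2\}\,w(u)\,du
$$
is an integral of indicators of quadrants with total weight at most $e^{CK^6}$. The $(i,j)$ marginal of $Q^{\otimes\ell}*M_\ell$ is within $C\delta$ of $\Delta_0$ in norm. Hence the first measure in \eqref{basic2} integrates $g$ to $1+O(\delta)$. The second gives a number of modulus at most $\exp(-|\sigma_{i-j}|K^6)$. Therefore $|\sigma_{i-j}|\le C\delta K^{-6}$.

Take a Schwartz probability density with spectrum in $[-1,1]$, rescale it to width $1/K$, and convolve $F$ with it in each coordinate. The result $F_K$ satisfies $|F-F_K|\le C\ell W/K$. Since $\|Q^{\otimes\ell}*M_\ell-M_\ell^\circ\|\le C^\ell\delta$, it suffices to treat $F_K$.

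On bounded functions with spectrum in $[-K,K]^\ell$, the operator $\partial_i$ acts as convolution with a measure of norm at most $CK$. So $F^\flat=\exp(-\frac12s^2\sum_i\partial_i^2)F_K$ is an integral of indicators from $\mathcal C_\ell$ with weight at most $We^{C\ell K^2}$. Its convolution with $\Phi_s^{\otimes\ell}$ is $F_K$. Its convolution with $N(0,\Sigma_\ell)$ is $\exp(\sum_{i<j}\sigma_{i-j}\partial_i\partial_j)F_K$, which differs from $F_K$ by at most $CW\ell^2\delta K^{-4}$. Applying \eqref{basic2} to $F^\flat$ finishes the proof.
\end{proof}

The next lemma is the main step. We build a bounded function which vanishes on $\{S=0\}$, so that outliers contribute only $O(\delta)$ to its mean. Yet it recognizes a shock at any one of $N$ lags, so that $\lambda$ contributes $N$ times. For a function $h$ on $\R$, let $[h]$ be the larger of its Lipschitz constant and its total variation.

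\begin{Lemma}\label{Ldec}
There is an integer $q=q(\mathcal B)$ with the following property. Let $N\ge1$, $\ell=qN\le\ln K$, $D\ge1$, $|h|\le1$ and $[h]\le D$. Then there is a $C^ND$-regular $F$ on $\R^\ell$ such that
$$
N|\lambda'(h)|\le\big|\big((\Delta_0+\lambda')^{\otimes\ell}*M_\ell-M_\ell^\circ\big)(F)\big|+C(\delta+N^2\|\lambda'\|^2)
$$
for every signed measure $\lambda'$ with $\lambda'(\R)=0$ and $\|\lambda'\|\le\min(\|\lambda\|,1/\ell)$.
\end{Lemma}

\begin{proof}
Let $\bm s_j=(\psi_j,\dots,\psi_{j-p+1})^T$, with $\psi_j=0$ for $j<0$. Then $\bm s_{j+1}$ is obtained from $\bm s_j$ by the companion matrix. By compactness of $\mathcal B$, there is $q$ with $|\bm s_{j+q}|_\infty\le|\bm s_j|_\infty/3$. By Condition (i), some characteristic root $\zeta$ has $|\zeta|\ge c$. The left eigenvector $\bm w$ given by $w_1=1$, $w_{i+1}=\zeta w_i-\beta_i$ is bounded, and $\bm w^T\bm s_j=\zeta^j$. So $|\bm s_j|_\infty\ge c^{j+1}$. Pick a coordinate of largest modulus from each of $\bm s_0,\bm s_q,\dots,\bm s_{(N-1)q}$. This gives a set $J\subset\{0,\dots,\ell-1\}$ of $N$ lags. The numbers $|\psi_j|$, $j\in J$, are at least $C^{-N}$, and any two differ by a factor of at least $3$.

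Put $h_0(x)=(h(x)-h(0))\min\{1,(DN|x|-1)_+\}$. Then $|h_0|\le2$, $[h_0]\le5D$ and $|h-h(0)-h_0|\le2/N$. Also $h_0(x)=0$ for $|x|\le1/(DN)$. Define
$$
X_j(z)=\Big(1-2\Big|\frac{\psi_jz_j}{S(z)}-1\Big|\Big)_+,\qquad
F(z)=\sum_{j\in J}h_0(z_j)X_j(z)\prod_{i\in J\setminus\{j\}}(1-X_i(z)),
$$
with $X_j=0$ when $S=0$. As $0\le X_j\le1$, we have $\sum_jX_j\prod_{i\ne j}(1-X_i)\le1$. So $|F|\le2$.

We check regularity. The function $F$ vanishes unless $|S|\ge\frac23C^{-N}/(DN)$, and the partial derivatives of $X_j$ are at most $C/|S|$. This gives the Lipschitz bound. Next expand $F$ into at most $N2^N$ terms $\pm h_0(z_j)\prod_{i\in I}X_i$, and write $X_i=\int_0^1I(X_i>u)\,du$. For each sign of $S$, the set $\{X_i>u\}$ is an intersection of two half-spaces. The function $h_0$ is a constant plus an integral of indicators of half-lines. Only sets with at most $2N+1\le4\ell$ faces occur, and the total weight is at most $C^ND$.

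By \eqref{synd}, $|M_\ell(F)|+|M_\ell^\circ(F)|\le C\delta$. Now fix $\xi\in\R$ and $j<\ell$, let $\bm e_j$ be the $j$th unit vector, and let $z$ have law $M_\ell$. We claim that
\begin{equation}\label{decode}
F(z+\xi\bm e_j)=h_0(\xi)I(j\in J)\quad\text{with probability at least }1-C\delta .
\end{equation}
We may assume $S(z)=0$ and $z_j=0$, so that $S(z+\xi\bm e_j)=\psi_j\xi$. If $\psi_j\xi=0$, both sides vanish. Otherwise $X_j=1$ if $j\in J$. For $i\in J\setminus\{j\}$, we have $X_i\ne0$ only if $z_i$ lies in $(\psi_j\xi/\psi_i)\cdot(\frac12,\frac32)$. These intervals are disjoint and do not contain zero. By \eqref{dom}, these events have total probability at most $C\delta$. This proves \eqref{decode}.

Expand $(\Delta_0+\lambda')^{\otimes\ell}$ in powers of $\lambda'$. The terms of degree two and higher have total norm at most $\ell^2\|\lambda'\|^2$. By \eqref{decode}, the linear terms contribute $N\lambda'(h_0)+O(\delta\ell\|\lambda'\|)$. Finally, $\ell\|\lambda'\|\le1$ and $N|\lambda'(h)-\lambda'(h_0)|\le2\|\lambda'\|\le C\delta$.
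\end{proof}

For fixed $\delta$, Lemma \ref{Ldec} applies to $\lambda$ itself only with bounded $N$. We shall therefore double $N$ repeatedly, replacing $\lambda$ each time by a coarser measure of smaller norm.

\begin{Lemma}\label{Ldisc}
Let $\lambda'(\R)=0$ and $D\ge8$. There are a signed measure $\lambda''$ and a function $h$ with $|h|\le1$, $[h]\le D$, such that
$$
\lambda''(\R)=0,\qquad\|\lambda''\|=\lambda'(h),\qquad|(\lambda'-\lambda'')(g)|\le16\|\lambda'\|[g]/D\quad\text{for all }g .
$$
\end{Lemma}

\begin{proof}
Let $m=\lfloor D/4\rfloor$. Choose $m$ quantiles of $|\lambda'|$ so that each open interval free of them has $|\lambda'|$-mass at most $\|\lambda'\|/m$. For each quantile $x$ take the two nodes $\lfloor mx\rfloor/m$ and $(\lfloor mx\rfloor+1)/m$. Let $\mathcal Ig$ interpolate $g$ linearly between consecutive nodes and be constant beyond the extreme ones. Put $\lambda''(g)=\lambda'(\mathcal Ig)$. Then $\|\lambda''\|=\lambda'(h)$, where $h$ interpolates the signs of the masses of $\lambda''$, and $[h]\le4m$.

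On a gap of length $1/m$ between nodes, $|g-\mathcal Ig|\le[g]/m$. Every other gap, bounded or not, has $|\lambda'|$-mass at most $\|\lambda'\|/m$. On it $|g-\mathcal Ig|$ is at most the variation of $g$ over that gap. So the total error is at most $2\|\lambda'\|[g]/m$.
\end{proof}

Put $N_k=2^k$, $D_0=K$ and $D_{k+1}=D_kC_1^{-N_{k+1}}$, where $C_1\ge2$ is chosen below. Let $k_*$ be the largest $k$ with $N_k\le c\ln K$. We take $c$ so small that $qN_{k_*}\le\ln K$ and $D_{k_*}\ge\sqrt K$. Start from $\lambda_0=\lambda$, and obtain $\lambda_{k+1}$ from $\lambda_k$ by Lemma \ref{Ldisc} with $D=D_{k+1}$. The norms $\|\lambda_k\|$ do not increase. Summing a geometric series gives
\begin{equation}\label{approx}
|(\lambda-\lambda_k)(g)|\le C\delta[g]/D_k,
\end{equation}
with $C$ independent of $C_1$. We prove by induction that, for a suitable constant $C_*$,
\begin{equation}\label{ind}
\|\lambda_k\|\le C_*\delta/N_k,\qquad k\le k_* .
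\end{equation}

For $k=0$ this holds if $C_*$ is large. Assume it for some $k<k_*$. Put $N=N_{k+1}$ and $\ell=qN$, so that $\ell\|\lambda_k\|\le2qC_*\delta_*\le1$ for small $\delta_*$. Apply Lemma \ref{Ldec} to $\lambda_k$ and to the function $h$ with $\lambda_k(h)=\|\lambda_{k+1}\|$. In the first term on its right side, replace $\Delta_0+\lambda_k$ by $Q$, one coordinate at a time. Every one-dimensional section $g$ of a $W$-regular function has $[g]\le2W$. Hence \eqref{approx} and Lemma \ref{Ldeconv} bound that term by $C^ND_{k+1}\delta/D_k$. We take this $C$ as $C_1$, and obtain
$$
N_{k+1}\|\lambda_{k+1}\|\le C_2(\delta+C_*^2\delta^2),
$$
where $C_2$ does not depend on $C_*$. If $C_*\ge2C_2$ and $C_*^2\delta_*\le1$, the right side is at most $C_*\delta$. This proves \eqref{ind}.

The functions $g=\Phi_s(x-\cdot)$ satisfy $|g|\le1$ and $[g]\le C$. By \eqref{GQ}, and by \eqref{approx} and \eqref{ind} with $k=k_*$,
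$$
d(G)\le C\big(n^{-1/2}+\delta/\ln K+\delta/\sqrt K\big)\le Cr_n^*(\delta).\eqno\square
$$

\subsection{Proofs of Lemma \ref{Lkappa} and Theorem \ref{T3}(a)}

\begin{proof}[Proof of Lemma \ref{Lkappa}]
For large $j$, $\psi_j=\sum_zp_z(j)z^j$, where $z$ runs over the distinct nonzero roots and the $p_z$ are nonzero polynomials. Choose $d\ge1$ so that the closed group $\mathbb G$ generated by $g=((z/|z|)^d)_z$ is connected, hence a torus or a point. Fix a residue $a$ modulo $d$, and collect the terms with equal $z^d$. Either $\psi_{a+di}=0$ for all large $i$, or
$$
\psi_{a+di}=i^mr_a^i\,(f_a(g^i)+o(1)),\qquad0<r_a<1,
$$
where $f_a$ is a nontrivial linear combination of distinct characters of $\mathbb G$. The second case occurs for at least one $a$.

The function $f_a$ is real analytic, so its zero set has Haar measure zero. The points $g^i$ are equidistributed in $\mathbb G$. Hence $|f_a(g^i)|$ is bounded, and is bounded away from zero outside a set of $i$ of arbitrarily small upper density. So the class $a$ contributes $1/\ln(1/r_a)$ to $\kappa$. If the numbers $z^d$ are distinct, then $r_a=r^d$ for all $a$.
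\end{proof}

From here on, constants may also depend on the quantities fixed in Theorem \ref{T3}. We write $\rho=\rho_n$ and $L=\ln(n\delta^2)$, so that $\rho\ln L=O(\delta)$.

\begin{proof}[Proof of Theorem \ref{T3}(a)]
Take $\mu=0$. Then $v_t$ has the law of an $N(0,\sigma^2)$ variable plus an independent $W=\sum_j\psi_jU_j$, where the $U_j$ are i.i.d.\ with law $(1-\rho)\Delta_0+\rho\Lambda$. Let $\sigma_\circ^2$ be the variance of $v_t^\circ$, and let $\sigma_*=\min(\sigma,\sigma_\circ)$.

Choose a variable $Z$ with a smooth even density supported in $[-1,1]$ such that $k(x)=\E\cos Zx\ge0$. Put $K_i=L^{1/2}/(\ln L)^i$ for $i=1,2,3$. For $K\in\{K_1,K_2\}$, apply \eqref{fit} and Lemma \ref{Lemp}(c) to the functions
$$
x\mapsto\E\, e^{\sigma_*^2K^2Z^2/2}\cos KZ(x-a),\qquad a\in\R.
$$
Their variation is at most $e^{CK^2}$, and $e^{CK^2}n^{-1/2}=o(\delta)$. So outside an event of probability $o(1)$, acceptance implies that, uniformly in $a$,
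\begin{equation}\label{atom}
\E k(K(X+W+\eta-a))=\E k(K(X^\circ+\mu^\circ+\eta^\circ-a))+o(\delta).
\end{equation}
Here the summands are independent, $X\sim N(0,\sigma^2-\sigma_*^2)$, and $X^\circ\sim N(0,s^2)$ with $s^2=\sigma_\circ^2-\sigma_*^2$. Each of $\eta,\eta^\circ$ vanishes with probability at least $1-\delta-o(\delta)$. We show that \eqref{atom} is impossible for large $n$.

First, $K_2^2s^2=o(\delta)$. Indeed, if $s>0$ then $X=0$. Take $K=K_1$ and $a=0$. Restricting to the event that $\eta=0$ and $U_j=0$ for $j\le C\ln L$, and using $k(x)\ge1-x^2/2$, we bound the left side of \eqref{atom} from below by $e^{-C\delta}$. The right side is at most $\E\exp(-K_1^2s^2Z^2/2)+o(\delta)$. The function $u\mapsto-\ln\E e^{-uZ^2/2}$ increases to infinity and has positive derivative at zero. So $K_1^2s^2\le C\delta$.

Now take $K=K_2$ and $a=\mu^\circ$ in \eqref{atom}. This gives
\begin{equation}\label{conc}
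\sup_x\E k(K_2(W-x))\ge1-\delta-o(\delta).
\end{equation}
Let $J=\{j:|\psi_j|>1/K_3\}$. By Lemma \ref{Lkappa}, $\rho|J|=(b+o(1))\ln\frac1{1-\delta}$. Let $\xi\sim\Lambda$ be independent of $W$. Then
$$
\E[k(K_2(W-x));\,U_j\ne0]\le\frac\rho{1-\rho}\,\E k(K_2(\psi_j\xi+W-x)),
$$
and therefore
$$
\E k(K_2(W-x))\le(1-\rho)^{|J|}+2\rho\,\E\sup_y\sum_{j\in J}k(K_2(\psi_j\xi-y)).
$$
Fix $\xi\ne0$. The terms with $|\psi_j\xi-y|\ge|\psi_j\xi|/2$ tend to zero uniformly, since $K_2/K_3\to\infty$. For the other terms, $|\psi_j|$ lies in an interval of the form $(u,3u)$. By Lemma \ref{Lkappa} there are $o(|J|)$ such $j\in J$, uniformly in $u$. By dominated convergence, the left side of \eqref{conc} is at most $(1-\delta)^{b+o(1)}+o(\delta)$. As $b>1$ and $\sup_n\delta_n<1$, this contradicts \eqref{conc}.
\end{proof}

\subsection{The lower bounds}

A \emph{pattern} is a sequence $x=(x_0,x_1,\dots)$. We write $|x|$ for its Euclidean norm and $|x|_0$ for the number of its nonzero terms. To place $x$ at time $t$ is to add $x_j$ to $y_{t+j}$ for all $j\ge0$. This is the same as adding $(\fa x)_j$ to $\e_{t+j}$. A shock $\xi$ is the pattern $\xi\psi$, since $\fa(\xi\psi)=(\xi,0,0,\dots)$.

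Let $\Gamma$ be the law of an i.i.d.\ $N(0,\theta^2)$ sequence. Let $\mathcal L_x$ be the density, with respect to $\Gamma$, of its translate by $\fa x$. For a signed measure $S$ on patterns put $\mathcal L(S)=\int\mathcal L_x\,S(dx)$. The map $x\mapsto\mathcal L_x\in L^2(\Gamma)$ extends analytically to complex $x$, and
\begin{equation}\label{norm}
\|\mathcal L_x\|_2=\exp(|\fa x|^2/2\theta^2)\le e^{C|x|^2}.
\end{equation}
We first imitate one shock by a signed mixture of sparse patterns.

\begin{Lemma}\label{Lhide}
Let $0<a<1$, and let $m\ge\max(1,\xi^2)$ be an integer. Put
$$
N(\xi)=\#\{j:(j+1)^3|\xi\psi_j|\sqrt m>ca\}.
$$
There is a signed measure $S_\xi$ of total mass one, measurable in $\xi$ and carried by patterns that vanish outside $[0,Cm)$, such that
$$
\|S_\xi\|\le1+a,\qquad\int(|x|_0-N(\xi))_+^2\,d|S_\xi|\le2,\qquad\|\mathcal L(S_\xi)-\mathcal L_{\xi\psi}\|_2\le Ce^{-m}.
$$
The constants $c,C$ do not depend on $a,m,\xi$.
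\end{Lemma}

\begin{proof}
Put $w_j=\xi\psi_j$. By \eqref{norm} and Cauchy's estimate, deleting the terms with $j\ge Cm$ changes $\mathcal L_w$ by at most $e^{-m}$ in $L^2(\Gamma)$, if $C$ is large. We take $S_\xi=\bigotimes_{j<Cm}S^j$, with factors defined as follows.

If $j$ is counted in $N(\xi)$, let $S^j=\Delta_{w_j}$. Otherwise $|w_j|\le\sqrt m/2$, and we put $d_j=C_3(j+1)m$ with a large integer $C_3$. Let $P$ be a polynomial of degree at most $d_j$, and let $|u|\le\sqrt m/2$. M.~Riesz's interpolation formula, which underlies Bernstein's inequality, expresses $P'(u)$ as a linear combination of values of $P$ on $[-\sqrt m,\sqrt m]$. The nodes and weights do not depend on $P$, and the total absolute weight is at most $2d_j/\sqrt m$. Integrating in $u$ from $0$ to $w_j$, we get a signed measure $\pi_j$ on $[-\sqrt m,\sqrt m]$ with
$$
\pi_j(P)=P(w_j)-P(0),\qquad\|\pi_j\|\le2d_j|w_j|/\sqrt m\le2C_3ca/(j+1)^2 .
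$$
Let $S^j=\Delta_0+\pi_j$. For small $c$ we have $\sum_j\|\pi_j\|\le a/2$, so $\|S_\xi\|\le1+a$. Under $|S_\xi|/\|S_\xi\|$ these coordinates are independent, and are nonzero with probabilities at most $\|\pi_j\|$. This gives the second assertion.

For the third, replace $\Delta_{w_j}$ by $S^j$ in the order $j=0,1,\dots$. At step $j$ the vector $x$ of the other coordinates has $|x|^2\le C(j+1)m$. By \eqref{norm}, the entire function $u\mapsto\mathcal L_{x+u\bm e_j}$ has norm at most $e^{C(j+1)m}$ for $|u|\le2\sqrt m$, with $C$ independent of $C_3$. On $|u|\le\sqrt m$ it therefore differs from its Taylor polynomial of degree $d_j$ by at most $2^{-d_j}e^{C(j+1)m}$. This is at most $e^{-(j+1)m}$ for large $C_3$. The measure $S^j-\Delta_{w_j}$ annihilates that polynomial. Summation over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
For $k-1<|\xi|\le k$, use Lemma \ref{Lhide} with $m=m_k=k^2+\lceil L\rceil$ and a small fixed $a$. Let $S_\xi=S_\xi^+-S_\xi^-$ be the Jordan decomposition, so that $\|S_\xi^-\|\le a/2$. Put $S^\pm=\int S_\xi^\pm\Lambda(d\xi)$. Define, for $k=0,1,\dots,\infty$,
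$$
Q_k=(1-\rho)\Delta_0+\rho\int_{|\xi|\le k}S_\xi\,\Lambda(d\xi)+\rho\int_{|\xi|>k}\Delta_{\xi\psi}\,\Lambda(d\xi).
$$
To compensate for the negative parts we use the probability measure
$$
F=(1-4\rho\|S^-\|)\sum_{i\ge0}(4\rho S^-)^{*i}.
$$
It satisfies $\rho S^-*F\le F/4$. So for $\rho\le1/4$ each $Q_k*F$ is a probability measure, and $Q_k*F\ge F/2$.

Under the alternative, place independent outlier patterns with law $F$ at the times $t\in(-n,n]$, independently of the innovations. Under $\bm H_\Phi$, with the same $\bm\beta,\nu,\theta$, do the same with law $Q_\infty*F$. The shocks at times $t\le-n$ shift a Gaussian vector with covariance at least $c$ times the identity by an exponentially small amount in mean. They may thus be ignored. In both cases we then observe the same Gaussian autoregression plus independent patterns. Their law is $Q_0*F$ in the first case and $Q_\infty*F$ in the second. It suffices to show that the two laws of the data merge in total variation, and that \eqref{obs} holds with probability tending to one in both cases.

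\emph{The two laws merge.} For $k=1,2,\dots$ we pass from $Q_{k-1}*F$ to $Q_k*F$. We do it for one residue class of times modulo $\lceil Cm_k\rceil+p$ at a step, with $C$ from Lemma \ref{Lhide}. Write $Q_k-Q_{k-1}=\rho E_k$. Then $E_k$ has total mass zero and $\|\mathcal L(E_k)\|_2\le Ce^{-m_k}$. For some probability measure $F'$,
$$
Q_{k-1}*F=\tfrac12F+\tfrac12F',\qquad Q_k*F=\tfrac12(\Delta_0+2\rho E_k)*F+\tfrac12F'.
$$
Expand the convolution over the times of the class. Convolution with a probability measure does not increase total variation. So one step costs at most the maximum, over subsets $T$ of the class, of
$$
\Big\|\prod_{t\in T}(1+2\rho\mathcal L^t)-1\Big\|_{L^1(\Gamma)},
$$
where $\mathcal L^t$ is $\mathcal L(E_k)$ moved to time $t$. The $\mathcal L^t$ depend on disjoint blocks of innovations, so they are independent, and they are centered. Hence the cost is at most
$$
\big(\exp(Cn\rho^2e^{-2m_k})-1\big)^{1/2}\le Ce^{-k^2-L/2}.
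$$
Also $\|Q_k-Q_\infty\|\to0$ as $k\to\infty$. The total cost is at most $C\sum_km_ke^{-k^2-L/2}$, which tends to zero.

\emph{The outliers are few enough.} All $j$ counted in $N(\xi)$ satisfy $j\le C\ln(Cm_k/a)$. For fixed $\xi$ they therefore have $|\psi_j|\ge L^{-1/2-o(1)}$. Lemma \ref{Lkappa} and dominated convergence give
$$
\bar N:=\int N(\xi)\,\Lambda(d\xi)\le(\kappa/2+o(1))\ln L,\qquad\int N(\xi)^2\,\Lambda(d\xi)=O(\ln^2L).
$$
By Lemma \ref{Lhide}, $\int|x|_0\,dS^+\le(1+a)\bar N+2$ and $\int|x|_0\,dS^-\le a\bar N+2$. Moreover $Q_\infty*F\le(\Delta_0+\rho S^+)*F$. Hence a pattern $x$ with law $F$ or $Q_\infty*F$ satisfies
$$
\mathsf P(x\ne0)\le C\rho,\qquad\E|x|_0\le\rho\big((1+Ca)\bar N+C\big),\qquad\E|x|_0^2=O(\rho\ln^2L),
$$
where $C$ is an absolute constant. Choose $a$ and $b'$ with $b(1+Ca)<b'<1$. For large $n$, a given observation is touched by some pattern with probability at most
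$$
1-\prod_j(1-\mathsf P(x_j\ne0))\le1-(1-\delta)^{b'}\le(1-c)\delta .
$$
By the Efron--Stein inequality, the number of touched observations has variance $O(n\rho\ln^2L)=o(n^2\delta^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Fix $\bm\beta,\nu,\theta$. Let $\Lambda=(\Delta_{-1}+\Delta_1)/2$ and $G_\rho=(1-\rho)\Phi_\theta+\rho\Phi_\theta*\Lambda$. For small $\rho$, $G_\rho$ satisfies Condition (ii), and $d(G_\rho)\ge c\rho$. Indeed, otherwise along a sequence $\rho\to0$ some normal d.f.'s would be within $o(\rho)$ of $G_\rho$. Their parameters would be within $O(\rho)$ of $(0,\theta)$. In the limit, $\Phi_\theta*\Lambda-\Phi_\theta$ would be a linear combination of $\Phi_\theta'$ and $\Phi_\theta''$. Taking Fourier transforms, $\cos u-1$ would be a polynomial, which is false.

It suffices to bound $r_n(\delta_n)/r_n^*(\delta_n)$ away from zero along sequences for which $n\delta_n^2$ either tends to infinity or stays bounded. In the first case, apply Theorem \ref{T3}(b) with $b=1/2$. In the second, $r_n^*(\delta_n)=O(n^{-1/2})$. Take $\bm\eta=\bm0$ and $\rho=c_1n^{-1/2}$. The $\chi^2$ divergence of $G_\rho$ from $\Phi_\theta$ is at most $C\rho^2$. Ignoring the shocks at $t\le-n$ as before, the two laws of the data are within $Cc_1+o(1)$ in total variation. For small $c_1$, no test of level $\alpha$ has power $1-\alpha$.
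\end{proof}

\end{document}
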